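# The Sharp Modulus of Continuity of Curvature for Almost All Equidistant Curves to Have Finitely Many Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar robot with a limited turning radius has to go around a group of objects at a prescribed distance, rounding off every corner of the equidistant curve. For piecewise analytic objects, Chernov and Matveev showed that the corners are finite in number at all but finitely many distances. We determine how far analyticity can be weakened if a null set of distances may be discarded. Let the boundaries be piecewise $C^2$, and let their curvature have a concave modulus of continuity $\omega$ on every piece. Almost all equidistant curves of every such scene have finitely many corners if and only if $\int_0^1 d\xi/\sqrt{\xi\,\omega(\xi)}=\infty$. Thus the modulus $\xi\log^2(1/\xi)$ suffices, whereas $\xi\log^{2+\varepsilon}(1/\xi)$ does not. If the integral converges, a single convex room produces infinitely many corners at every distance from a prescribed compact interval of positive numbers. For analytic convex rooms with common bounds on the curvature, its reciprocal and its modulus, the same integral decides whether the number of corners is uniformly bounded off a set of distances of small measure.

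## I. Introduction

A robot that patrols a group of objects at a given distance ideally moves along their equidistant curve. This curve has a corner wherever the nearest point of the objects jumps, and a vehicle with a limited turning radius cannot trace a corner. Chernov and Matveev [1] therefore replace the curve by a *fence*, which is obtained by rolling a disc along it. Their construction rests on finiteness: the rolling disc is stopped only finitely many times per lap. They prove this for piecewise analytic objects and for all distances outside a finite set of *bizarre* ones. They also observe that a randomly drawn distance is not bizarre with probability one.

For this last conclusion, the excluded distances need only form a set of measure zero. It is then natural to ask how much smoothness is really required.

One group of earlier results deals with regular boundaries. Almost every parallel curve of a smooth loop consists of finitely many smooth arcs. This goes back to Fiala [2] and Hartman [3]; see [4, Thm. 4.4.1] and [5, Prop. 2.1] for modern statements. The distance to the cut locus is Lipschitz for smooth boundaries, by Itoh and Tanaka [6], and for $C^{2,1}$ ones, by Li and Nirenberg [7]. The latter authors also give a convex planar $C^{2,\alpha}$ domain, $\alpha<1$, for which it is not Lipschitz.

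Another group deals with rough sets. For any compact planar set, almost every equidistant curve is a finite union of Lipschitz loops [8], [9], and the exceptional distances are described precisely in [10]. These results do not control the corners. A convex $C^{1,1}$ curve may have a cut locus of positive area [11], and singular sets of distance functions may be dense [12]. An equidistant curve may be nowhere smooth [13], and for a generic convex body with a $C^1$ boundary, all inner parallel bodies have nowhere smooth boundaries [14].

This paper locates the border between the two groups on the scale of concave moduli of continuity of the curvature. Lipschitz continuity might be expected to mark it, in view of [7] and because a Lipschitz function takes almost every value finitely many times. In fact, the border lies two powers of a logarithm further and is given by an integral test. On one side of the test, we extend the planar finiteness theorem of Fiala and Hartman to classes that include every log-Lipschitz curvature, even a nowhere differentiable one. On the other side, we construct objects for which a whole interval of distances is bizarre. In particular, the finiteness theorem is false for $C^2$ curves, and for $C^{2,\alpha}$ curves with any $\alpha<1$. We know of no earlier source for either half of the test.

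The reduction of the problem to focal and critical distances follows Hartman's scheme, and the critical ones are handled by Fu's theorem [9]. The use of a Cantor function to defeat a Sard-type statement goes back to Whitney [15]. The main new step is a Sard-type theorem for the radii of osculating circles that do not cross the curve. It requires no differentiability of the curvature.

Section II describes the problem, and Section III states the assumptions and results. Section IV collects preliminaries. The Sard-type theorem occupies Section V, and the proofs of the results are completed in Sections VI and VII.

We use the following notation:

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the Euclidean inner product and norm;
- $u(\theta):=(\cos\theta,\sin\theta)$;
- $|M|$, the outer Lebesgue measure of $M\subset\mathbb R$;
- $\operatorname{osc}_J g:=\sup_J g-\inf_J g$;
- a *projection* of a point onto a closed set is any nearest point of this set;
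- an *$R$-disc* is a closed disc of radius $R$.

## II. Problem of corners and door stones

Let a closed set $D\subset\mathbb R^2$, called the *scene*, be the union of the objects. Its equidistant curves are
$$S(d):=\{c:\operatorname{dist}(c,D)=d\},\qquad d>0 .$$

**Definition 2.1.** A *corner* of $S(d)$ is a point of $S(d)$ with more than one projection onto $D$. The number of corners is denoted by $N_D(d)$.

The equality $N_D(d)=\infty$ is one of the three conditions each of which makes $d$ bizarre in [1, Sec. III]. It is the one studied here. The other two concern level sets of the curvature and common normals, and our arguments do not need to exclude them.

The robot should keep a distance $d_0>0$ from $D$. Let $R$ be no less than its minimal turning radius. An $R$-disc rolls along $S(d_0)$ on the free side, and its center runs along $S(d_0+R)$.

**Definition 2.2** (cf. [1, Sec. VI]). A *door stone* is an $R$-disc that meets the set $\{z:\operatorname{dist}(z,D)\le d_0\}$ in at least two points, whereas its interior does not meet this set.

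At a door stone, the fence leaves $S(d_0)$, follows the boundary of the disc, and returns. So door stones correspond to the maneuvers of the robot. The problem is to find out when corners and door stones are finite in number for almost all values of the parameters.

Our examples are scenes of the simplest kind admitted in [1].

**Definition 2.3.** A *room* is a scene $D=\mathbb R^2\setminus\operatorname{int}K$, where $K$ is a compact convex set bounded by a $C^2$ loop with nowhere vanishing curvature. Its *radius function* $\rho(\theta)>0$ is the curvature radius at the point $p(\theta)\in\partial K$ with outer normal $u(\theta)$.

For a room, $K(d)$ denotes the convex set of the centers of the $d$-discs contained in $K$. If $K(d_0+R)$ has interior points, the *fence* is the boundary of the union of the $R$-discs centered in $K(d_0+R)$.

## III. Assumptions and main results

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and only there. It is nondecreasing, and $\omega(\xi)/\xi$ is nonincreasing. A function $g$ is *of class $\omega$* if $|g(x)-g(y)|\le L\omega(|x-y|)$ for some constant $L$. We put
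$$\mathcal I(\omega):=\int_0^1\frac{d\xi}{\sqrt{\xi\,\omega(\xi)}} .$$

**Assumption 3.1.** The scene is the union of finitely many disjoint objects. Each is a point or the closure of the interior or exterior of a Jordan loop. Each loop is a concatenation of finitely many regular $C^2$ segments, called *pieces*. On every piece, the curvature is a function of class $\omega$ of the arc length.

Such a scene is said to be *of class $\omega$*. Kinks and cusps between pieces are allowed. A room is of class $\omega$ if its radius function is.

**Proposition 3.1.** *Let $\mathcal I(\omega)=\infty$, and let $D$ be a scene of class $\omega$. There is a set $Z$ of measure zero, closed in $(0,\infty)$, with the following properties.*

1. *If $d\notin Z$, then $N_D(d)<\infty$, and $S(d)$ is a finite (possibly empty) union of disjoint piecewise $C^2$ Jordan loops.*
2. *If $d_0+R\notin Z$, there are finitely many door stones, and each touches $S(d_0)$ at finitely many points.*

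The proof is given in Sections V and VI. The next proposition shows that the hypothesis on $\omega$ cannot be weakened.

**Proposition 3.2.** *Let $\mathcal I(\omega)<\infty$ and $0<d_-<d_+<\infty$. There is a room whose radius function is of class $\omega$ and for which the following statements hold.*

1. *For every $d\in[d_-,d_+]$, the curve $S(d)$ is a convex loop with infinitely many corners. It is not piecewise $C^1$.*
2. *Whenever $d_0,R>0$ and $d_0+R\in[d_-,d_+]$, there are infinitely many door stones. The fence contains infinitely many disjoint open arcs that avoid $S(d_0)$ and have both ends on $S(d_0)$.*

*There is also a scene $D'$ of class $\omega$, consisting of one bounded object, such that $N_{D'}(d)=\infty$ for all $d\in[d_-,d_+]$.*

A robot that tracks this fence leaves and rejoins the targeted curve infinitely many times per lap. If $d_-<d_0+R<d_+$, no small change of $d_0$ or $R$ removes this effect.

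If $\omega(\xi)=\xi\log^\gamma(1/\xi)$ near $0$, where $\gamma\ge0$, then Proposition 3.1 applies for $\gamma\le2$ and Proposition 3.2 for $\gamma>2$. The latter also applies to every Hölder modulus $\xi^\alpha$, $0<\alpha<1$.

The same threshold appears within the analytic setting of [1], where it limits how uniform the finiteness can be. For $L\ge1$, let $\mathfrak A(\omega,L)$ be the set of rooms whose radius functions are real analytic and satisfy
$$L^{-1}\le\rho\le L,\qquad |\rho(x)-\rho(y)|\le L\omega(|x-y|).$$

**Proposition 3.3.**

1. *If $\mathcal I(\omega)=\infty$, then for every $L$,*
$$\sup_{D\in\mathfrak A(\omega,L)}\big|\{d>0:N_D(d)>N\}\big|\to0\quad\text{as }N\to\infty .$$
2. *If $\mathcal I(\omega)<\infty$ and $0<d_-<d_+<\infty$, there is $L$ such that for every $N$, some $D\in\mathfrak A(\omega,L)$ has $N_D(d)>N$ for all $d\in[d_-,d_+]$.*

Propositions 3.2 and 3.3 are proved in Section VII.

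## IV. Geometric preliminaries

A $C^2$ arc with nonvanishing curvature has a parametrization $p(\theta)$ such that $p'=\rho u'$, where $\rho>0$ is the curvature radius. Its centers of curvature are the points $p-\rho u$. For a point $c$ and a number $d$, put
$$f_{c,d}(y):=\langle p(y)-c,u(y)\rangle-d .$$
For $d>0$, this is the clearance between the $d$-disc centered at $c$ and the tangent line at $p(y)$. The function $f=f_{c,d}$ satisfies $f'=\langle p-c,u'\rangle$. Hence
$$f''+f=\rho-d,\qquad\qquad f(x)=f'(x)=0\iff c=p(x)-d\,u(x).\tag{4.1}$$
Solving this differential equation gives, for $|y-x|\le\pi$,
$$f(y)=f(x)\cos(y-x)+f'(x)\sin(y-x)+[1-\cos(y-x)]\,[A(x,y)-d],\tag{4.2}$$
where
$$A(x,y):=\frac{\int_x^y\rho(s)\sin(y-s)\,ds}{1-\cos(y-x)},\qquad A(x,x):=\rho(x).$$
Thus $A(x,y)$ is a weighted mean of $\rho$ between $x$ and $y$. Direct differentiation yields
$$\partial_xA(x,y)=[\rho(x)-A(x,y)]\cot\frac{x-y}{2},\qquad x\ne y .\tag{4.3}$$

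For a room, $K(d)=\{c:f_{c,d}\ge0\}$. The interior of $K(d)$ is $\{c:f_{c,d}>0\}$, and its boundary is $S(d)$. By (4.1), the projections of $c\in S(d)$ are the points $p(x)$, where $x$ is a zero of $f_{c,d}$. Any continuous positive $\pi$-periodic function $\rho$ is the radius function of a room, since $\int_0^{2\pi}\rho u'\,d\theta=0$.

A maximizer of $\langle\cdot,u(\theta)\rangle$ over $K(d)$ is said to be *$\theta$-extreme*.

**Lemma 4.1.** *The following statements hold for any room and any $d>0$.*

1. *Let $c\in K(d)$, and let $a,b$ be zeros of $f_{c,d}$ with $a\le b\le a+\pi$. Then $c$ is the only $\theta$-extreme point for every $\theta\in[a,b]$. If $a<b$, then $\rho$ takes the value $d$ on $[a,b]$.*
2. *Let $K(d)$ have interior points, and let $\rho(\theta)<d$. Then the $\theta$-extreme point $c$ is unique and is a corner. Moreover, $f_{c,d}$ has zeros $a,b$ such that $a<\theta<b<a+\pi$ and $f_{c,d}>0$ on $(a,b)$.*

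*Proof.* 1) Let $c'\in K(d)$ and $c'\ne c$. Then $f_{c',d}(a)>0$, since otherwise (4.1) gives $c'=c$. So $\langle c'-c,u(a)\rangle<0$, and the same holds for $b$. If $b=a+\pi$, these inequalities are incompatible, and so $K(d)=\{c\}$. Otherwise $u(\theta)$ is a nonnegative combination of $u(a)$ and $u(b)$, whence $\langle c'-c,u(\theta)\rangle<0$. Finally, $A(a,b)=d$ for $a<b$ by (4.2).

2) Let $c$ be $\theta$-extreme, and let $c_0$ be an interior point of $K(d)$. The zeros $y$ of $f_{c,d}$ form a nonempty closed set and satisfy $\langle c-c_0,u(y)\rangle>0$. So, modulo $2\pi$, they lie in an interval $[a,b]$ of length less than $\pi$ whose ends are zeros.

If $\theta\notin[a,b]$ modulo $2\pi$, some vector $w$ satisfies $\langle w,u(\theta)\rangle>0$ and $\langle w,u(y)\rangle<0$ for all $y\in[a,b]$. A small shift of $c$ along $w$ stays in $K(d)$, which contradicts the choice of $c$. Hence we may assume that $\theta\in[a,b]$.

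At any zero, $0\le f_{c,d}''=\rho-d$, so $\theta$ is not a zero. It remains to replace $a,b$ by the zeros nearest to $\theta$ on either side and to apply 1). ∎

## V. Radii of osculating circles that do not cross the curve

In this section, $\mathcal I(\omega)=\infty$, $X=[x_-,x_+]$ is an interval with $|X|\le1$, and $\rho>0$ is a function of class $\omega$ on $X$. We put
$$\tau(x):=\min_{y\in X}A(x,y),\qquad v:=\rho-\tau\ge0,\qquad E:=\{x\in X:v(x)=0\}.$$
By (4.2), $\tau(x)$ is the radius of the largest disc that is tangent to the arc at $p(x)$ and lies on the inner side of all its tangent lines. For $x\in E$, this disc is the osculating one.

**Theorem 5.1.** *Under these assumptions, $|\rho(E)|=0$.*

We first make a reduction. It suffices to prove that $|\rho(E\cap X_0)|=0$ for every compact interval $X_0\subset(x_-,x_+)$. Let us add $\Lambda\operatorname{dist}(\cdot,X_0)$ to $\rho$, where $\Lambda>0$. This preserves the class $\omega$ and the values of $\rho$ on $X_0$, and it does not decrease $A$. So $E\cap X_0$ can only grow. Meanwhile, $A(x_\pm,y)$ increases by $\Lambda$ times a positive continuous function of $y\in X$. Taking $\Lambda$ large, we may assume that
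$$\tau(x_\pm)>2+\max_{X_0}\rho .\tag{5.1}$$
We put $\mathcal T:=\rho(E\cap X_0)$ and assume that $\mathcal T\neq\varnothing$.

A change of variable gives
$$A(x,y)=\int_0^1\rho\big(x+s(y-x)\big)\,k(y-x,s)\,ds,\qquad k(\zeta,s):=\frac{\zeta\sin(\zeta(1-s))}{1-\cos\zeta},$$
where $k$ extends smoothly to $[-1,1]\times[0,1]$. Since $\xi\le\omega(\xi)/\omega(1)$ on $[0,1]$, the functions $A(\cdot,y)$ are of class $\omega$ uniformly in $y$. Hence
$$|\tau(x)-\tau(x')|\le\Omega(|x-x'|),\qquad|v(x)-v(x')|\le\Omega(|x-x'|),\tag{5.2}$$
where $\Omega(\xi):=\mathrm{const}\cdot(\omega(\xi)+\xi)$. The modulus $\Omega$ is a bijection of $[0,\infty)$, and $\mathcal I(\Omega)=\infty$. The sets $E$ and $\mathcal T$ are compact.

A *gap of level $T$* is an interval $(a,b)\subset X$ such that $\tau<T$ on it and $\tau(a)=\tau(b)=T$. The next lemma says that $\tau$ can rise beyond a gap only if $v$ has a large enough integral there.

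**Lemma 5.1.** *Let $G=(a,b)$ be a gap of level $T$, and let $z\in X$ satisfy $\tau(z)\ge T+\varepsilon$, where $\varepsilon>0$. Let $P$ be the interval between $G$ and $z$. Then*
$$\int_Pv\ \ge\ \varepsilon|G|/2 .$$

*Proof.* We first show that $A(a,b)=A(b,a)=T$. Choose $c$ so that $f:=f_{c,T}$ vanishes at $a$ and $b$. Since $A(a,\cdot)\ge T$, formula (4.2) gives $f(y)\ge f'(a)\sin(y-a)$ on $X$. Taking $y=b$, we get $f'(a)\le0$, and so $f\ge0$ to the left of $a$. Similarly, $f'(b)\ge0$, and $f\ge0$ to the right of $b$.

Suppose that $f$ takes a negative value. Then $f(y)/\cos(y-a)$ attains its minimum $-m<0$ over $X$ at some $x\in G$. The function $f(y)+m\cos(y-a)=f_{c-mu(a),T}(y)$ is nonnegative on $X$, and it vanishes at $x$ together with its derivative. By (4.2), $\tau(x)\ge T$, which is impossible in $G$. Thus $f\ge0$ on $X$. It follows that $f'(a)=f'(b)=0$, and (4.2) gives $A(a,b)=A(b,a)=T$.

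Let $z>b$; the case $z<a$ is symmetric. For $x\in[b,z]$, formula (4.3) and the inequality $A(x,a)\ge\tau(x)$ yield
$$\partial_xA(x,a)\le v(x)\cot\frac{x-a}2\le\frac{2v(x)}{|G|}.$$
We integrate over $[b,z]$ and note that $A(z,a)-A(b,a)\ge\varepsilon$. ∎

For $n\ge0$, define
$$\varepsilon_n:=2^{-n},\qquad\eta_n:=\Omega^{-1}(\varepsilon_n/32),\qquad q_n:=\sqrt{\eta_n/\varepsilon_n}.$$
The sequence $q_n$ is nonincreasing, since $\Omega$ is concave. Also $\int_{\eta_{n+1}}^{\eta_n}d\xi/\sqrt{\xi\,\Omega(\xi)}\le16q_n$, and so
$$\sum_nq_n=\infty .\tag{5.3}$$

For $t\in\mathcal T$, let $x(t)$ be the least point of $E\cap X_0$ at which $\rho=t$. The map $x(\cdot)$ is lower semicontinuous, hence Borel, and $\tau(x(t))=t$. Put $T_n(t):=(\lfloor t/\varepsilon_n\rfloor+2)\varepsilon_n$. Then
$$t+\varepsilon_n<T_n(t)\le t+2\varepsilon_n,\qquad T_{n-1}(t)\ge T_n(t)+\varepsilon_n,\tag{5.4}$$
and $T_{n-1}(t)$ is determined by $T_n(t)$.

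Let $G_n(t)$ be the component of $\{\tau<T_n(t)\}$ that contains $x(t)$. By (5.1), it is a gap of level $T_n(t)$. By (5.2) and (5.4), $G_n(t)\subset G_{n-1}(t)$ and $|G_n(t)|\ge\eta_n$. An index $n\ge1$ is said to be *tame* for $t$ if $|G_{n-1}(t)|\le4|G_n(t)|$.

**Lemma 5.2.** *For every $t\in\mathcal T$, the sum of $q_n$ over the indices that are tame for $t$ is infinite.*

*Proof.* Put $\beta_n:=\log_2\big(|G_{n-1}(t)|/|G_n(t)|\big)\ge0$. For every $N$,
$$\sum_{n=1}^N\beta_n\le\log_2\frac1{\eta_N}=\log_2\frac1{\eta_0}+\sum_{n=1}^N\Big(1+2\log_2\frac{q_{n-1}}{q_n}\Big).$$
We apply summation by parts with the nonincreasing weights $q_n$ and use the inequality $q_n\ln(q_{n-1}/q_n)\le q_{n-1}-q_n$. This gives
$$\sum_{n=1}^Nq_n\beta_n\le\sum_{n=1}^Nq_n+O(1)\qquad(N\to\infty).$$
If $n$ is not tame, then $\beta_n>2$. So such indices contribute at most $\frac12\sum_{n=1}^Nq_n+O(1)$ to $\sum_{n=1}^Nq_n$. The claim follows from (5.3). ∎

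A *cell of rank $n\ge1$* is a nonempty set of the form
$$e=\{t\in\mathcal T:\ T_n(t)=T,\ G_n(t)=G\}.$$
Cells of different ranks are regarded as different. We write $n(e)$, $T(e)$, $G(e)$ for the data of $e$. The gap $G_{n-1}(t)$ is common to all $t\in e$ and is denoted by $G^+(e)$. The cell is *tame* if $|G^+(e)|\le4|G(e)|$. The cells of rank $n$ form a finite Borel partition of $\mathcal T$, and each has measure at most $\varepsilon_n$.

**Lemma 5.3.** *Let $m>0$, and let $\mathcal F$ be a family of tame cells such that $m\varepsilon_{n(e)}\le|G(e)|<2m\varepsilon_{n(e)}$ for all $e\in\mathcal F$. Put $W:=\bigcup_{e\in\mathcal F}G^+(e)$. Then*
$$\sum_{e\in\mathcal F}\varepsilon_{n(e)}\,q_{n(e)}\le\frac{768\,|W|}{\sqrt m}.$$

*Proof.* Put
$$\delta:=\operatorname{dist}(\cdot,E),\qquad w_n:=\sqrt m\,\varepsilon_nq_n,\qquad\chi_n:=\frac{\delta}{w_n}\,\mathbf 1_{\{\delta\le w_n\}} .$$
Since $w_{n+1}\le w_n/2$, we have $\sum_n\chi_n\le2$. So it suffices to prove that the number $M_n$ of the cells of rank $n$ in $\mathcal F$ satisfies
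$$M_nw_n\le384\int_W\chi_n .\tag{5.5}$$
Fix $n$ and put $\ell:=m\varepsilon_n$, so that $w_n^2=\ell\eta_n$.

*Step 1: an interval for every cell.* Label every cell $e\in\mathcal F$ of rank $n$ by a point of the grid $(\ell/2)\mathbb Z$ that lies in $G(e)$ and by the residue of $T(e)/\varepsilon_n$ modulo $3$. Consider the cells $e_1,\dots,e_k$ with a common label. Their gaps $G_i$ have a common point, so their levels $T_i$ are distinct. After reordering,
$$T_{i+1}\ge T_i+3\varepsilon_n,\qquad G_1\subset\dots\subset G_k .$$
Pick $t_i\in e_i$ and put $z_i:=x(t_i)\in G_i\cap E$. By (5.4), $\tau(z_{i+1})=t_{i+1}\ge T_i+\varepsilon_n$.

For $i<k$, let $P_i$ be the open interval between $G_i$ and $z_{i+1}$. Then $P_i\subset G_{i+1}\setminus G_i$. Let $P_k$ be the open interval from $z_k$ to the right end of $G^+(e_k)$. At that end, $\tau\ge T_k+\varepsilon_n$ by (5.4).

Each interval $P=P_i$ has an end in $E$ and lies in $G^+(e_k)\subset W$. Tameness and Lemma 5.1 give
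$$|P|\le|G^+(e_k)|<8\ell,\qquad\int_Pv\ge\varepsilon_n\ell/2 .\tag{5.6}$$

A point lies in at most two of the intervals $P_1,\dots,P_k$. If it lies in one, its distance from the grid point of the label is less than $8\ell$. This leaves at most $32$ grid points and $3$ residues. Hence the $M_n$ intervals built for all labels cover no point more than $192$ times.

*Step 2: each interval $P$ satisfies $\int_P\chi_n\ge w_n/2$.* By (5.2) and concavity,
$$v\le\Omega(\delta)\le\frac{\varepsilon_n}{32}\Big(1+\frac\delta{\eta_n}\Big).$$
Together with (5.6), this yields $\int_P\delta\ge8\ell\eta_n=8w_n^2$. If $\delta\le w_n$ on $P$, the claim follows.

Otherwise, move along $P$ from its end in $E$ to the first point $z_*$ where $\delta=w_n$. The function $\delta$ is $1$-Lipschitz, so the traversed length is at least $w_n$. On the last stretch of length $w_n$, we have $w_n-|z-z_*|\le\delta(z)\le w_n$. Integration over this stretch proves the claim.

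Steps 1 and 2 imply (5.5). ∎

*Proof of Theorem 5.1.* Let $\mu$ be the image of the Lebesgue measure on $\mathcal T$ under $x(\cdot)$. For $m=2^i$, $i\in\mathbb Z$, and $\lambda=2^{-j}$, $j=0,1,\dots$, let $\mathcal F(m,\lambda)$ consist of the tame cells with
$$m\varepsilon_{n(e)}\le|G(e)|<2m\varepsilon_{n(e)},\qquad\lambda\varepsilon_{n(e)}/2<|e|\le\lambda\varepsilon_{n(e)} .$$
These families contain all tame cells of positive measure. For $e\in\mathcal F(m,\lambda)$,
$$|G^+(e)|<8m\varepsilon_{n(e)}<\frac{16m}\lambda|e|\le\frac{16m}\lambda\,\mu\big(G^+(e)\big).$$
Let $W$ be the union of these open intervals $G^+(e)$. Any compact subset of $W$ is covered by finitely many of them with multiplicity at most two. Hence $|W|\le32m|\mathcal T|/\lambda$; this is the usual weak-type covering argument. Also $|W|\le1$. By Lemma 5.3,
$$\sum_{e\in\mathcal F(m,\lambda)}q_{n(e)}|e|\le\frac{768\,\lambda|W|}{\sqrt m}\le\mathrm{const}\cdot\min\Big\{\sqrt m,\frac\lambda{\sqrt m}\Big\},$$
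where the constant does not depend on $m$ and $\lambda$. The sum of the right-hand side over $m$ is $O(\sqrt\lambda)$, which is summable over $\lambda$. Therefore
$$\int_{\mathcal T}\Big(\sum_{n\text{ tame for }t}q_n\Big)dt=\sum_{e\text{ tame}}q_{n(e)}|e|<\infty .$$
By Lemma 5.2, the integrand is infinite everywhere on $\mathcal T$. So $|\mathcal T|=0$. ∎

## VI. Proof of Proposition 3.1

The assumptions of this proposition are in force throughout the section. A distance $d>0$ is said to be *focal* if there are $c\in S(d)$, a projection $p$ of $c$, and a piece containing $p$ whose center of curvature at $p$ is $c$.

**Lemma 6.1.** *The focal distances form a closed subset of $(0,\infty)$ of measure zero.*

*Proof.* The set is closed because the pieces are compact and have continuous curvature. The ends of the pieces contribute finitely many values.

Any other point $p$ from the definition lies on one of countably many open arcs with nonzero curvature. We parametrize these arcs as in Section IV. Then $\rho$ is of class $\omega$ on compact intervals. Let $p=p(x)$, $d=\rho(x)$, and $c=p(x)-d\,u(x)\in S(d)$.

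For $y$ close to $x$, the ray from $c$ in the direction $u(y)$ meets the arc at a point $p(z)$ with $z$ close to $x$. The function $s\mapsto\langle p(s),u(y)\rangle$ has the derivative $\rho(s)\sin(y-s)$, so it is maximal at $s=y$ among all $s$ with $|s-y|\le\pi$. Hence
$$f_{c,d}(y)\ge\langle p(z)-c,u(y)\rangle-d=\|p(z)-c\|-d\ge0 .$$
By (4.2), $A(x,y)\ge\rho(x)$ for $y$ close to $x$. Thus $x$ belongs to the set $E$ of some interval $X$ with rational ends. There are countably many such intervals, and Theorem 5.1 applies to each. ∎

**Lemma 6.2.** *Let $d$ be non-focal, let $c\in S(d)$, and let $p$ be a projection of $c$. Then $p$ has a neighborhood in which every point $c'$ close enough to $c$ has at most one projection.*

*Proof.* This is clear if $p$ is a pointwise object. Otherwise, let $\gamma(s)$, $|s|\le s_0$, be the natural parametrization of the boundary with $\gamma(0)=p$. Here $s_0$ is so small that the halves $s\ge0$ and $s\le0$ are $C^2$. Put $F_{c'}(s):=\frac12\|\gamma(s)-c'\|^2$.

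The function $F_c$ is minimal at $0$. Its first and second derivatives along a half cannot both vanish there, since $d$ is not focal. So, after reducing $s_0$ and for $c'$ close to $c$, each half is of one of two kinds:

- it is not orthogonal to $c-p$ at $p$, and $F_{c'}$ strictly increases with $|s|$ on it;
- it is orthogonal to $c-p$ at $p$, and $F_{c'}''>0$ on it.

The claim follows if some half is of the first kind. Otherwise $\gamma'(0+)=\pm\gamma'(0-)$. With the plus sign, $F_{c'}$ is $C^1$ and strictly convex on $[-s_0,s_0]$, and the claim follows again.

With the minus sign, $p$ is a cusp. Choose coordinates in which $p=(0,0)$, $c=(0,d)$, and the halves are graphs of functions $g_1,g_2$ of $\xi\ge0$. Both functions are $o(\xi)$. Since the loop is simple, we may assume that $g_1>g_2$ for small $\xi>0$.

For such $\xi$ and for $c'$ close to $c$, the segment from $(\xi,g_2(\xi))$ to $c'$ is nearly vertical. It starts below the graph of $g_1$. It reaches the height $\xi$, which is above this graph, while its abscissa stays in $[\xi/2,2\xi]$. So it meets the graph of $g_1$, and $(\xi,g_2(\xi))$ is not a projection of $c'$. All projections near $p$ thus lie on one half, where $F_{c'}$ is strictly convex. ∎

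We use the following theorem of Fu [9, Thms. 3.1 and 4.1]. Let $F\subset\mathbb R^2$ be nonempty and compact. Call $d>0$ *critical* if some point at the distance $d$ from $F$ lies in the convex hull of its projections onto $F$. Then the critical distances form a closed subset of $(0,\infty)$ of measure zero. For any other $d>0$, the set $\{\operatorname{dist}(\cdot,F)=d\}$ is a one-dimensional Lipschitz manifold.

*Proof of Proposition 3.1.* Let $Z$ consist of the focal distances and of the critical distances of $F:=\partial D$. It is closed in $(0,\infty)$ and has measure zero.

1) Let $d\notin Z$. The set $S(d)$ is open and closed in $\{\operatorname{dist}(\cdot,F)=d\}$. So it is a compact one-dimensional manifold, that is, a finite union of disjoint Jordan loops.

Suppose that it has infinitely many corners. Then there are corners $c_k\to c$, $c_k\ne c$, with projections $p_k\ne p_k'$, such that
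$$p_k\to p,\qquad p_k'\to p',\qquad\frac{c_k-c}{\|c_k-c\|}\to w .$$
The points $p,p'$ are projections of $c$, and $p\ne p'$ by Lemma 6.2. The inequality $\|c_k-p_k\|\le\|c-p_k\|$ gives $\langle w,c-p\rangle\le0$ in the limit, and $\|c-p\|\le\|c_k-p\|$ gives the opposite inequality. So $w$ is orthogonal to $c-p$, and likewise to $c-p'$. These two vectors are distinct and of equal length, so they are opposite. Then $d$ is critical, a contradiction. Thus $N_D(d)<\infty$.

Call the ends of the pieces and the pointwise objects *vertices*. Delete from $S(d)$ the corners, one point of every loop, and all points that lie at the distance $d$ from a vertex on a one-sided normal line at that vertex. Finitely many open arcs remain. On each of them, the projection is unique and hence continuous.

If a point $c$ of such an arc projects to a vertex $p$, then $c-p$ is normal to no piece adjacent to $p$. So the nearby points also project to $p$. By connectedness, either the whole arc projects to one vertex and is circular, or it projects into the interior of one piece $\gamma$.

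In the second case, the arc has the form $\gamma(s)+d\,\nu(s)$, where $\nu$ is a continuous unit normal and the arc length $s$ runs over an interval. The derivative of this parametrization is $(1-d\langle\gamma'',\nu\rangle)\gamma'$. It does not vanish on the closure of the interval, since $d$ is not focal. So the closed arc is regular, and its unit tangent $\pm\gamma'$ is $C^1$. Hence it is a $C^2$ segment.

2) Let $c$ be the center of a door stone. Then $\operatorname{dist}(c,D)\ge d_0+R$. For any contact point $z$, there is $p\in D$ with $\|z-p\|\le d_0$. It follows that $\|c-p\|=d_0+R$ and that $z$ is the point of the segment $[c,p]$ at the distance $R$ from $c$. So distinct contact points give distinct projections, and $c$ is a corner of $S(d_0+R)$. There are finitely many such corners by 1). The projections of $c$ form a compact set, which is discrete by Lemma 6.2 and hence finite. ∎

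## VII. Proofs of Propositions 3.2 and 3.3

### A. Construction of the room

Let $\mathcal I(\omega)<\infty$. For $n\ge0$, put
$$r_n:=2^{-n}\frac\pi2,\qquad\alpha_n:=\sqrt{\frac{r_n}{\omega(r_n)}},\qquad\sigma_n:=\sum_{k\ge n}\alpha_k .$$
The series converges, because $\xi/\omega(\xi)$ is nondecreasing and so $\alpha_n\ln2\le\int_{r_n}^{2r_n}d\xi/\sqrt{\xi\,\omega(\xi)}$. Multiplying $\omega$ by a constant, we may assume that $\sigma_0=1$. Define
$$\ell_n:=r_n\sigma_n^2,\qquad g_n:=\ell_n-2\ell_{n+1}=r_n\alpha_n(\sigma_n+\sigma_{n+1}).$$
Then $r_n\alpha_n\sigma_n\le g_n\le\ell_n\le r_n$. By concavity, $\omega(g_n)\ge g_n/\alpha_n^2$. Hence
$$g_n\,\omega(g_n)\ge r_n^2\sigma_n^2\ge2^{-n}\ell_n,\qquad\omega(g_n)\ge2^{-n}.\tag{7.1}$$

We build a Cantor set $C_0$ starting from $[0,\pi/2]$. Every interval of generation $n$ has the length $\ell_n$. Removing its open middle part of length $g_n$ leaves two intervals of generation $n+1$. Let $\varphi:[0,\pi/2]\to[0,1]$ be the associated Cantor function. It is continuous and nondecreasing, is constant on the removed intervals, and grows by $2^{-n}$ on every interval of generation $n$.

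Extend $\varphi$ to an even $\pi$-periodic function, and put $C:=(C_0\cup-C_0)+\pi\mathbb Z$ and
$$B(s):=\omega\big(\operatorname{dist}(s,C)\big).$$
If the interior of an interval $J$ avoids $C$, then concavity gives
$$\int_JB\ge2\int_0^{|J|/2}\omega(\xi)\,d\xi\ge\tfrac14|J|\,\omega(|J|).\tag{7.2}$$

**Lemma 7.1.** *The following statements hold.*

1. *$|\varphi(x)-\varphi(y)|\le\omega(|x-y|)$ for all $x,y$.*
2. *If an interval $J$ has an end in $C$ and $|J|\le\pi/2$, then $\int_JB\ge\frac1{16}|J|\operatorname{osc}_J\varphi$.*

*Proof.* First let $J\subset[0,\pi/2]$ have two distinct ends in $C_0$. Let $n$ be the last generation in which one interval contains $J$. Then $J$ contains the middle part of this interval. So $g_n\le|J|\le\ell_n$ and $\operatorname{osc}_J\varphi\le2^{-n}$. By (7.1) and (7.2),
$$\operatorname{osc}_J\varphi\le\omega(|J|),\qquad\int_JB\ge\tfrac14|J|\operatorname{osc}_J\varphi .\tag{7.3}$$

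1) On $[0,\pi/2]$, the claim follows from (7.3), since $\varphi$ is constant on the removed intervals. The extension is the composition of $\varphi$ with a $1$-Lipschitz folding map, so it obeys the same bound.

2) Let both ends of $J$ lie in $C$. The interior of $J$ contains at most one multiple of $\pi/2$. If it contains one, then by symmetry the longer of the two resulting parts carries the whole oscillation of $\varphi$ on $J$. So in either case (7.3) gives $\int_JB\ge\frac18|J|\operatorname{osc}_J\varphi$.

In general, we may assume by symmetry that $J=[x,y]$ with $x\in C$. Let $z$ be the last point of $C$ in $J$. Then $\operatorname{osc}_J\varphi=\operatorname{osc}_{[x,z]}\varphi\le\omega(z-x)$. If $z-x\ge y-z$, apply the preceding bound to $[x,z]$. Otherwise apply (7.2) to $[z,y]$. ∎

The set $C$ is closed and nowhere dense. So the continuous periodic function $y\mapsto\int_{y-\pi/2}^yB(s)\sin(y-s)\,ds$ has a positive minimum $m_0$. Fix $M>\max\{16,2/m_0\}$, put $\Delta:=d_+-d_-/2$, and define
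$$\rho:=\frac{d_-}2+\Delta\,(\varphi+MB).\tag{7.4}$$
This function is positive and $\pi$-periodic. It is of class $\omega$ by Lemma 7.1 and the subadditivity of $\omega$. Let $D$ be a room with this radius function.

**Lemma 7.2.** *Let $x\in C$, $d:=\rho(x)$, and $c_x:=p(x)-d\,u(x)$. Then $f_{c_x,d}(y)>0$ whenever $0<|y-x|\le\pi$. In other words, the osculating disc at $p(x)$ lies in $K$ and touches $\partial K$ only at $p(x)$.*

*Proof.* Since $\rho$ is even, we may assume that $y>x$. Put $\psi:=\varphi-\varphi(x)+MB$ and $\Psi(s):=\int_x^s\psi$. By (4.2) and integration by parts,
$$\frac{f_{c_x,d}(y)}{\Delta}=\int_x^y\psi(s)\sin(y-s)\,ds=\int_x^y\Psi(s)\cos(y-s)\,ds .$$
For $0<s-x\le\pi/2$, Lemma 7.1 gives $\Psi(s)\ge(M-16)\int_x^sB>0$. So the last integral is positive if $y-x\le\pi/2$. If $\pi/2\le y-x\le\pi$, the first integral is at least $Mm_0-2>0$. ∎

### B. Proof of Proposition 3.2

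1) Let $d\in[d_-,d_+]$. Let $x$ be the least point of $[0,\pi/2]$ at which $d_-/2+\Delta\varphi=d$. Then $x>0$ and $\varphi<\varphi(x)$ on $[0,x)$. Since $\varphi$ is locally constant off $C_0$, there are points $x_j\in C_0$ with $x_j<x$ and $x_j\to x$. Hence
$$x\in C_0,\qquad\rho(x)=d,\qquad\rho(x_j)<d .$$

By Lemma 7.2, the point $c_x$ lies in $S(d)$ and is not a corner. A small shift of $c_x$ along $-u(x)$ makes the clearance positive everywhere. So $K(d)$ has interior points, and $S(d)$ is a convex loop.

By item 2) of Lemma 4.1, the unique $x_j$-extreme point $c_j$ is a corner. Every limit point of the sequence $c_j$ is $x$-extreme, and so equals $c_x$ by item 1) of that lemma with $a=b=x$. Thus the corners $c_j$ converge to a point that is not a corner. Hence infinitely many of them are distinct. At each of them $K(d)$ has two different support lines, so $S(d)$ is not piecewise $C^1$.

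2) Let $d=d_0+R$. Take the zeros $a_j<x_j<b_j$ of $f_{c_j,d}$ from item 2) of Lemma 4.1. For $\theta\in[a_j,b_j]$, the point $c_j$ is $\theta$-extreme. So $z:=c_j+Ru(\theta)$ lies on the fence, and $c_j$ is its unique nearest point in $K(d)$. In particular, the arcs run by $z$ for distinct corners are disjoint. Furthermore,
$$f_{z,d_0}(y)=f_{c_j,d}(y)+R\,[1-\cos(y-\theta)].$$
This function is nonnegative, and it has a zero exactly when $\theta\in\{a_j,b_j\}$. So the ends of the arc lie on $S(d_0)$ and its other points do not. The $R$-disc centered at $c_j$ lies in $K(d_0)$ and contains both ends, so it is a door stone.

Finally, consider the bounded object
$$D':=\{p(\theta)+s\,u(\theta):\ -\pi/4\le\theta\le3\pi/4,\ 0\le s\le1\}\subset D .$$
Its boundary consists of two straight segments and two arcs with the radius functions $\rho$ and $\rho+1$. So it is of class $\omega$. The projections of $c_j$ onto $D$ converge to $p(x)$, and hence belong to $D'$ for large $j$. For these $j$, the point $c_j$ is at the distance $d$ from $D'$ and has at least two projections onto it. So $N_{D'}(d)=\infty$. ∎

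### C. Proof of Proposition 3.3

We translate all rooms so that $p(0)=0$. Then uniform convergence of the radius functions implies that of the parametrizations $p$ and of the clearances.

1) Suppose the contrary. Then there are $\varepsilon>0$ and rooms $D_k\in\mathfrak A(\omega,L)$ such that $|\{d:N_{D_k}(d)>k\}|\ge\varepsilon$ for all $k\ge1$. By the Arzelà–Ascoli theorem, we may assume that their radius functions $\rho_k$ converge uniformly to the radius function $\rho$ of a room $D$ of class $\omega$.

By Lemma 6.1, some open set $U\subset\mathbb R$ with $|U|<\varepsilon$ contains $0$ and all focal distances of $D$. Choose $d_k\notin U$ with $N_{D_k}(d_k)>k$. The diameters of the sets $K_k$ are bounded, so we may assume that $d_k\to d$. Then $d\notin U$ and $d>0$.

For every corner of $D_k$ at the distance $d_k$, choose two zeros $a<b\le a+\pi$ of its clearance. By item 1) of Lemma 4.1, the intervals $(a,b)$ of distinct corners are disjoint modulo $2\pi$. So some corner $c_k$ has an interval $(a_k,b_k)$ of length at most $2\pi/k$, and $\rho_k$ takes the value $d_k$ on its closure.

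We may assume that $a_k\to a$. Then $\rho(a)=d$, and the points $c_k=p_k(a_k)-d_ku(a_k)$ converge to $p(a)-d\,u(a)\in K(d)$. Hence $d$ is focal for $D$, which contradicts $d\notin U$.

2) Let $\rho_k$ be the Fejér means of the function (7.4). They are $\pi$-periodic trigonometric polynomials, obey the same bounds and the same modulus estimate as $\rho$, and converge to $\rho$ uniformly. So they define rooms $D_k\in\mathfrak A(\omega,L)$ with a common $L$.

Suppose that for some $N$ and every $k$, there is $d_k\in[d_-,d_+]$ with $N_{D_k}(d_k)\le N$. We may assume that $d_k\to d$. In part B, select $N+1$ indices $j$ for which the corners $c_j$ of $S(d)$ are distinct.

Every interior point of $K(d)$ is interior to $K_k(d_k)$ for large $k$. Every limit of points of the uniformly bounded sets $K_k(d_k)$ lies in $K(d)$. Hence the $x_j$-extreme points of $K_k(d_k)$ converge to the unique $x_j$-extreme point $c_j$ of $K(d)$. For large $k$, these $N+1$ points are distinct, and $\rho_k(x_j)<d_k$ for the selected $j$. So all of them are corners by item 2) of Lemma 4.1. This contradicts $N_{D_k}(d_k)\le N$. ∎
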